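# HOW MANY OBSERVATIONS REVEAL A LOG-LIKELIHOOD RATIO UP TO SCALE?

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential test with calibrated thresholds uses a learned log-likelihood ratio (LLR) only up to a positive factor, so it is natural to validate checkpoints with a metric that ignores this factor. We ask what else such a metric is forced to ignore. Take any bounded statistic of $n$ labeled observations whose expectation is scale invariant and is maximized by the true LLR. We prove that, ties apart, this expectation depends on the score only through the signs of sums and differences of its $n$ values. Hence no metric on one or two observations can separate a continuous LLR from its cube. Three observations suffice. For a bounded LLR with density bounded above and below, the regret of a three-observation accuracy equals the truncated squared distance to the positive multiples of the LLR, up to constant factors, for every measurable score. We also determine the sharp exponent for Gaussian data and the optimal resolution $\Theta(1/n)$ on finite alphabets. The same argument gives a fast rate for checkpoint selection, and shows that the area under a CUSUM operating curve controls estimation error at finite thresholds without a noise model.

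## 1 Introduction

The Sequential Probability Ratio Test (Wald, 1945) and the Cumulative Sum (CUSUM) algorithm (Page, 1954) add up LLR increments and compare the total with a threshold. When the increments are learned and the threshold is calibrated afterwards, their overall scale has no effect. Anonymous (2027) therefore proposed the *positive ray* of the LLR, called $\mathrm P_+\mathrm{LLR}$, as the learning target. They measure distance from the ray by the Scale-Invariant Normalized Error (SINE), and select checkpoints by the Normalized Integrated Tradeoff Area (NITA) under the operating curve. They prove that the two are oppositely ordered at large thresholds, along a one-parameter family of scores with independent additive noise.

Discarding scale can discard much more. Ordinary accuracy is scale invariant, but it sees only the sign of the score. The area under the ROC curve (AUC) is scale invariant, but it sees only the order of the scores. This leads to our question:

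*How many observations must a scale-invariant metric examine together before scale is the only thing it loses?*

For continuous data the answer is three.

The lower bound comes from a structure theorem. Call a metric *proper* if the true LLR always maximizes it. A scale-invariant statistic could use any ratio of score values. We show that a proper one can use only finitely many signs: those of $g_1$, $g_1-g_2$, $g_1+g_2-g_3$, and so on (Theorem 3.2). No smoothness is assumed. With two observations, every odd increasing distortion of the score preserves these signs.

With three observations, a metric can compare $g_1+g_2$ with $g_3$. We prove that a score that gets this comparison nearly right is nearly proportional to the LLR, with the optimal quadratic dependence (Theorem 3.5). The score may be biased, discontinuous or unbounded, and it need not be a function of the LLR.

Two applications follow. Selecting by three-observation accuracy comes within a constant factor of the smallest squared projective error among the checkpoints, plus a term of order $1/N$ for $N$ validation observations (Theorem 3.6). The NITA deficit of any score also bounds its squared projective error, on a fixed finite box (Theorem 3.7).

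Counting the observations that a loss needs goes back to Casalaina-Martin et al. (2017), and propriety of rank-based metrics was studied by Byrne (2016). Appendix C discusses these and other precedents.

## 2 Scale-Invariant Validation of a Learned LLR

**Data and scores.** An *experiment* is a pair of distinct, mutually absolutely continuous laws $P_0,P_1$. Put $\lambda=\log(dP_1/dP_0)$ and $Q=(P_0+P_1)/2$. A *score* is any measurable real function $g$ of one observation. A labeled observation $(X,Y)$ has a fair sign $Y$, with $X\sim P_1$ if $Y=+1$ and $X\sim P_0$ otherwise. For i.i.d. copies, write $g_i=g(X_i)$ and $\lambda_i=\lambda(X_i)$. Positive constants $c,C$ may change between lines and never depend on $g$.

**Definition 2.1 (Validation metric).** An *$n$-observation metric* is

$$M(g)=\mathbb E\,s(g_1,\dots,g_n;Y_1,\dots,Y_n),$$

where the kernel $s$ is bounded, Borel, and the same for every experiment. It is *scale invariant* if $M(\alpha g)=M(g)$ for $\alpha>0$, and *proper* if $M(g)\le M(\lambda)$. Both properties are required for all experiments and scores.

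Any fixed law for the label sequence can be absorbed into $s$. The definition therefore covers records with changepoints, and statistics of several records with $n$ observations in total.

**Signed accuracy.** Put $S_g=\sum_{i\le n}Y_ig_i$ and

$$A_n(g)=\mathbb P(S_g>0)+\tfrac12\mathbb P(S_g=0).$$

This is the probability that the score prefers the true label sequence to its negation. Given the observations, the odds of labels $y$ against $-y$ are $\exp(\sum y_i\lambda_i)$. Thus

$$\Delta_n(g):=A_n(\lambda)-A_n(g)=\tfrac12\,\mathbb E\big[\tanh(S_\lambda/2)(\operatorname{sgn}S_\lambda-\operatorname{sgn}S_g)\big].\tag{1}$$

The integrand is nonnegative, so $A_n$ is proper as well as scale invariant.

**Projective error.** With $\|\cdot\|$ the norm of $L^2(Q)$, increment-level SINE is

$$\mathrm{SINE}(g)=\inf_{\alpha>0}\|\alpha g-\lambda\|/\|\lambda\|.$$

Huge values on an event of probability $p$ can drive SINE near one while changing a metric by only $O(p)$. To cover all scores, we truncate:

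$$\|Z\|_*^2=\mathbb E\min\{1,Z^2\},\qquad d(g)=\inf_{\alpha>0}\|\alpha g-\lambda\|_*.$$

The quantity $\|\cdot\|_*$ satisfies the triangle inequality.

**Proposition 2.2 (Truncated error and SINE).** *We have $d(g)=0$ if and only if $g$ is almost surely a positive multiple of $\lambda$. If $|\lambda|\le L$, $0<\|g\|<\infty$ and $|g|\le K\|g\|$, then*

$$d(g)\le\|\lambda\|\,\mathrm{SINE}(g)\le(1+3KL)\,d(g).$$

*Proof.* If $d(g)=0$, then $\alpha_kg\to\lambda$ almost surely along some sequence. Evaluating where $\lambda\ne0$ shows that $\alpha_k$ has a positive finite limit. The converse and the first inequality are immediate. For $f=\alpha g-\lambda$ we have $|f|\le K\|f\|+2KL$, so $\|f\|_*\ge\|f\|/(1+2KL+K\|f\|)$. This increases in $\|f\|$. Now use $\|f\|\ge\|\lambda\|\mathrm{SINE}(g)$ and $\|\lambda\|\mathrm{SINE}(g)\le L$. □

For bounded $\lambda$ and a fixed horizon, the increment and cumulative-trajectory norms are equivalent. The comparison therefore also holds, up to constants, for cumulative SINE.

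## 3 Theory

### 3.1 Proper scale-invariant metrics read only signs

**Definition 3.1 (Sign pattern).** The *sign pattern* of $z\in\mathbb R^n$ is

$$\Pi(z)=\big(\operatorname{sgn}(\epsilon\cdot z)\big)_{\epsilon\in\{-1,0,1\}^n}.$$

Call $z$ *tie-free* if $\epsilon\cdot z=0$ only when $\epsilon$ sums to zero on each group of equal coordinates of $z$. A score is tie-free if $(g_1,\dots,g_n)$ is almost surely tie-free.

Every score whose law has no atoms is tie-free.

**Theorem 3.2 (Structure of proper scale-invariant metrics).** *For each proper scale-invariant $n$-observation metric $M$, there is a function $s^\circ$ such that*

$$M(g)=\mathbb E\,s^\circ\big(\Pi(g_1,\dots,g_n);Y_1,\dots,Y_n\big)$$

*for every experiment and every tie-free score.*

*Proof sketch.* On a finite alphabet, $M(g)$ is a polynomial in the letter probabilities. One score $g$ must be optimal for every experiment with LLR $tg$, $t>0$. For generic $g$, these experiments satisfy no nontrivial polynomial identity of degree $n$, which forces $M$ to be locally constant in $g$. Letting $t\to\infty$ shows that jumps can occur only where two label sequences have equal accumulated score. See Appendix B.1.

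**Corollary 3.3 (What cannot be seen).** *Let $M$ be a proper scale-invariant $n$-observation metric.*

1. ***Two observations are too few.*** *If $n\le2$ and the law of $\lambda$ has no atoms, then $M(\phi\circ\lambda)=M(\lambda)$ for every odd strictly increasing $\phi$.*
2. ***Finite alphabets have resolution $\Theta(1/n)$.*** *On some two-letter experiment with $|\lambda|\le2$, a maximizer of $M$ has $\mathrm{SINE}\ge c/n$, with $c$ absolute. Conversely, on every finite alphabet and for $n\ge4$, each maximizer $g$ of $A_n$ satisfies*

$$\inf_{\alpha>0}\|\alpha g-\lambda\|_\infty\le\frac{2\|\lambda\|_\infty}{\lfloor n/2\rfloor-1}.$$

### 3.2 Main theorem: three observations

By Corollary 3.3(2), exact recovery needs some condition on the law of $\lambda$.

**Assumption 3.4 (Regular experiment).** Under $Q$, the LLR takes values in $[-L_-,L_+]$, and its density there lies between two positive constants. Put $L=\max\{L_-,L_+\}$.

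This places no condition on the score or on the dimension of the observations. Under it, the cosine between $\lambda^{2k+1}$ and $\lambda$ is $O(k^{-1/2})$. So every proper scale-invariant two-observation metric has maximizers with SINE arbitrarily close to one.

**Theorem 3.5 (Three observations recover the ray).**

1. ***Identification.*** *Suppose the law of $|\lambda|$ is equivalent to Lebesgue measure on $(0,L)$ for some $L\le\infty$. Then the maximizers of $A_3$ are exactly the positive multiples of $\lambda$.*
2. ***Regret is squared projective error.*** *Under Assumption 3.4, every score satisfies*

$$c\,d(g)^2\le\Delta_3(g)\le C\,d(g)^2.\tag{2}$$

   *The constants depend only on $L_\pm$ and the density bounds.*

3. ***Gaussian data.*** *Suppose $\lambda\sim\mathcal N(\pm v/2,v)$ given $Y=\pm1$. For each $\varepsilon>0$, every score satisfies*

$$c_\varepsilon\,d(g)^{3+\varepsilon}\le\Delta_3(g)\le C\,d(g)^2.$$

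   *The lower bound fails for every exponent below $3$.*

By Proposition 2.2, Eq. (2) reads $\Delta_3\asymp\mathrm{SINE}^2$ on any class of scores with a bounded ratio $\|g\|_\infty/\|g\|$.

*Proof sketch.* The lower bound is a linearity test that observes only signs. We fix the unknown scale at one well-chosen point and subtract the resulting linear function. Correct comparisons then make the difference of two independent residuals hardly more dispersed than one residual. A characteristic-function argument shows that the residual is small on most of the range. A second use of the comparisons controls the rest in mean square. See Appendices A and B.3.

### 3.3 Checkpoint selection from finite samples

Given $N\ge3$ labeled validation observations, let $\widehat A_3(g)$ be the signed accuracy averaged over all triples. Computing it requires no threshold grid, evaluation box or fitted scale.

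**Theorem 3.6 (Fast selection in projective error).** *Under Assumption 3.4, let $\widehat g$ maximize $\widehat A_3$ over a finite set $\mathcal G$ of scores fixed before validation. With probability at least $1-\eta$,*

$$d(\widehat g)^2\le C\min_{g\in\mathcal G}d(g)^2+C\,\frac{\log(4|\mathcal G|/\eta)}{N}.$$

For comparison, Theorem 3.8 of Anonymous (2027) bounds the NITA regret of the selected checkpoint at rate $N^{-1/2}$. Here the bound is on the oracle error itself.

### 3.4 From signed accuracy to CUSUM operating curves

CUSUM driven by $g$ starts at zero, updates by $w\mapsto(w+g_t)^+$, and stops on reaching $h>0$. Let $\mathrm{ARL}(h;g)$ be its mean stopping time under $P_0$. Let $\mathrm{ADD}_1(h;g)$ be its mean stopping time under $P_1$, minus one. With $\sup\varnothing=0$, put

$$y_g^\star(x)=\sup\{\mathrm{ARL}(h;g):\mathrm{ADD}_1(h;g)\le x\}.$$

$\mathrm{NITA}(g)$ is the fraction of the box $[x_0,X^*]\times[0,Y^*]$ that lies below $y_g^\star$.

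**Theorem 3.7 (NITA controls projective error for every score).** *Suppose Assumption 3.4 holds.*

1. *Uniformly for $h$ in a compact subset of $(L,\infty)$, every score $g$ and threshold $h'$ with $\mathrm{ADD}_1(h';g)\le\mathrm{ADD}_1(h;\lambda)$ satisfy*

$$\mathrm{ARL}(h;\lambda)-\mathrm{ARL}(h';g)\ge c\,d(g)^2.$$

2. *Fix a box with $x_0>\mathrm{ADD}_1(L;\lambda)$ and $Y^*\ge y_\lambda^\star(X^*)$. Then every score satisfies*

$$\mathrm{NITA}(\lambda)-\mathrm{NITA}(g)\ge c\,d(g)^2.$$

Part 1 fails for $h<L$, because clipping $\lambda$ to $[-h,h]$ changes no stopping time. The proof, in Appendix B.5, treats the last two increments and the remaining distance to the threshold as three observations.

## 4 Conclusion

A proper metric that ignores the scale of a learned LLR can only compare sums of scores. Two observations leave every odd increasing distortion invisible. Three identify the positive ray and measure the distance to it. The comparisons made by a running CUSUM are of the same kind, which is why its operating curve controls projective error beyond the independent-noise model.

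# APPENDIX

## A Auxiliary Lemmas: Linearity from Signs

Two real numbers *disagree* if exactly one of them is negative. For random variables $V,W$, define

$$\operatorname{dis}(V,W)=\mathbb E\big[|V|;\ V\text{ and }W\text{ disagree}\big].$$

We often condition on an event, or reweight a variable to make it uniform. If the new law has density at most $B$ relative to the old one, dis grows by a factor of at most $B$.

**Lemma A.1 (Propagation).** *Let $(U_1,G_1)$, $(U_2,G_2)$ and $(V,W)$ be independent pairs. Suppose $U_i$ is uniform on an interval of length $r$ with midpoint $m_i$, that $|V+m_1+m_2|\le3r/4$, and that $\mathbb P(|G_i-U_i|>\rho)\le1/32$. Then*

$$\|W-V\|_*^2\le16\rho^2+C_r\operatorname{dis}(U_1+U_2+V,\;G_1+G_2+W),$$

*where $C_r$ is continuous in $r$. Without the hypothesis involving $\rho$, the bound holds with $C\max_i\|G_i-U_i\|_*^2$ in place of $16\rho^2$.*

*Proof.* Condition on $(V,W)$, and suppose $e=W-V$ satisfies $|e|>4\rho$. The density of $S=U_1+U_2+V$ is at least $1/(8r)$ on $[-r/8,r/8]$. Each event $\{|G_i-U_i|>\rho\}$ contributes at most $1/(32r)$ to this density. Off these two events, $G_1+G_2+W$ is within $2\rho$ of $S+e$. It therefore disagrees with $S$ whenever $Se<0$ and $|S|\le|e|/2$.

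The conditional value of dis is thus at least $\min\{|e|/2,r/8\}^2/(32r)$. Integrating proves the first claim. For the second, take $\rho=6\max_i\|G_i-U_i\|_*$. Chebyshev's inequality applies if $\rho<1$, and otherwise the claim is trivial. □

**Lemma A.2 (Three-point rigidity).** *Let $(U_i,G_i)$ be i.i.d. real pairs with $U_i$ uniform on $[0,1]$. Put*

$$\delta=\operatorname{dis}(U_1+U_2-U_3,\;G_1+G_2-G_3).$$

*Then $\|\alpha G_1-U_1\|_*^2\le C\delta$ for some $\alpha>0$, with $C$ absolute.*

*Proof.* Let $\varepsilon$ be a small absolute constant, fixed in Step 3. Constants in Steps 1–3 do not depend on it. Take $\sigma_0>\sqrt{\delta/\varepsilon}$. The claim is trivial unless $\delta$ is small, so we may assume $2\sigma_0\le\varepsilon$.

*Step 1: choose a margin and a scale.* Write $\Gamma(u)$ for a draw from the law of $G_1$ given $U_1=u$, with independent draws at different points. A triple $(x,y,z)\in[0,1]^3$ *fails* if $x+y-z$ and $\Gamma(x)+\Gamma(y)-\Gamma(z)$ disagree. Let $p(s)$ be the failure probability of $(x,y,x+y-s)$, integrated over admissible $(x,y)$.

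Since $\delta=\int|s|p(s)\,ds$, some $\sigma\in[\sigma_0,2\sigma_0]$ has $p(\sigma)+p(-\sigma)\le\varepsilon$. By Fubini's theorem, we can fix $\ell\in[3/4,1]$ and a value $\Gamma(\ell)=\beta\ell$ with the following property. For both $s=\pm\sigma$, the failure probability of $(x,\ell-x+s,\ell)$ has integral at most $4\varepsilon$ over $x$.

Put $e(u)=\Gamma(u)-\beta u$, so that $e(\ell)=0$. Put $\rho_0=2\sigma\max\{\beta,0\}$.

*Step 2: compare a difference of residuals with one residual.* Let $U,U'$ be independent and uniform on $[0,\ell]$. Put $Z=e(U)$ and $D=e(U)-e(U')$. For $s=\pm\sigma$, define $T$ as follows.

- If $U>U'$, put $T=U-U'+s$. Unless $(U',T,U)$ fails, $s\,(e(T)-D+\beta s)\ge0$.
- If $U<U'$, put $R=U'-U-s$ and $T=\ell-R+s$. Unless $(U,R,U')$ or $(R,T,\ell)$ fails, we have $s\,(D+e(R)-\beta s)\le0$ and $s\,(e(R)+e(T)+\beta s)\ge0$. Hence $s\,(e(T)-D+2\beta s)\ge0$.

The probability that one of these triples fails, or that $R$ or $T$ leaves $[0,\ell]$, is at most $C\varepsilon$.

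The variable $(U-U')\bmod\ell$ is uniform, and $T$ shifts its two triangular pieces by $s$ and $2s$. So $T$ is within $C\sigma\le C\varepsilon$ of uniform in total variation. By coupling, there are variables $Z_\pm$, each distributed as $Z$, such that

$$\mathbb P(Z_--\rho_0\le D\le Z_++\rho_0)\ge1-C\varepsilon.\tag{3}$$

*Step 3: the residual concentrates.* Let $(D',Z'_\pm)$ be an independent copy of $(D,Z_\pm)$. By Eq. (3), $D-D'\le Z_+-Z'_-+2\rho_0$ except with probability $C\varepsilon$. The difference $Z_+-Z'_-$ has the law of $D$. Both $D$ and $D-D'$ are symmetric, so

$$\mathbb P(|D-D'|>t+2\rho_0)\le\mathbb P(|D|>t)+C\varepsilon\qquad(t\ge0).$$

The function $\chi(x)=x^2/(1+x^2)$ is 1-Lipschitz, bounded by one, and increasing in $|x|$. For $m>0$, put $a(m)=\mathbb E\chi(D/m)$. Then

$$\mathbb E\chi((D-D')/m)\le a(m)+2\rho_0/m+C\varepsilon.\tag{4}$$

Let $\Theta$ have density $e^{-|\theta|}/2$, so that $\chi(x)=\mathbb E(1-\cos\Theta x)$. Let $1-\omega(\theta)$ be the characteristic function of $D/m$, which is real. The left side of Eq. (4) equals $2a(m)-\mathbb E\,\omega(\Theta)^2$. The inequality $1-\cos\theta x\le(2+\theta^2/2)\chi(x)$ gives $\mathbb E\,\omega(\Theta)^2\le14a(m)^2$. Hence

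$$a(m)-14a(m)^2\le C\varepsilon\qquad\text{for all }m>\rho_0/\varepsilon.$$

For small $\varepsilon$ this excludes $a(m)=1/28$. Since $a$ is continuous and tends to zero at infinity, it stays below $1/28$ on this range. So $a(m)\le C\varepsilon$ there, and $\mathbb P(|D|>\rho_0/\varepsilon)\le C\varepsilon$. Use Eq. (3) again and fix $\varepsilon$ small enough to obtain

$$\mathbb P(|Z|>2\rho_0/\varepsilon)\le1/32.\tag{5}$$

*Step 4: the scale is positive.* Suppose $\beta\le0$. Then Eq. (5) says that $G_i=\beta U_i$ with probability at least $31/32$, given $U_i\le\ell$. Given that all three $U_i$ are at most $\ell$, the event $U_1+U_2-U_3<-\ell/10$ has probability $0.9^3/6>3/32$. This bounds $\delta$ below by an absolute constant. For small $\delta$ we therefore have $\beta>0$. Put $\alpha=1/\beta$.

*Step 5: pass to mean square.* Apply Lemma A.1 twice to the scores $\alpha G_i$, with $r=\ell$ and $\rho=4\sigma/\varepsilon$.

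- Condition on $U_1,U_2\le\ell$ and $U_3\ge1/2$, and take $V=-U_3$.
- Condition on $U_2,U_3\le\ell$ and $U_1\le1/2$, and take $V=U_1$, with uniform variables $U_2$ and $-U_3$.

Together these give $\|\alpha G_1-U_1\|_*^2\le C(\sigma_0^2+\delta)$. If $\delta>0$, take $\sigma_0=2\sqrt{\delta/\varepsilon}$. If $\delta=0$, let $\sigma_0\downarrow0$ and argue as in Proposition 2.2. □

**Lemma A.3 (An arbitrary third term).** *Let $(U_i,G_i)$ be i.i.d. with $U_i$ uniform on $[0,2]$. Let $(V,W)$ be independent of them, with $-V$ uniform on $[0,4]$. Put $\delta=\operatorname{dis}(U_1+U_2+V,\;G_1+G_2+W)$. Then there are $\alpha>0$ and $\kappa\in\mathbb R$ with*

$$\|(\alpha G_1-U_1-\kappa)\mathbf 1\{U_1\ge1\}\|_*^2\le C\delta.$$

*Proof.* Put $\psi(x,w)=\operatorname{dis}(x+V,w+W)$. Suppose $0\le x'<x\le4$ but $w\le w'$. Whenever $x'<-V<x$, one of the pairs $(x+V,w+W)$ and $(x'+V,w'+W)$ disagrees. Thus

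$$\psi(x,w)+\psi(x',w')\ge(x-x')^2/16.$$

Apply this to $(x,w)=(U_1+U_2,G_1+G_2)$ and $(x',w')=(U_3+U_4,G_3+G_4)$. If $x-x'$ and $w-w'$ disagree, then $(x-x')^2\le32\max\{\psi(x,w),\psi(x',w')\}$. The variable $x'$ has bounded density and is independent of $(x,w)$, so

$$\mathbb E\big[|x-x'|;\ (x-x')^2\le32\psi(x,w)\big]\le C\,\mathbb E\psi(x,w)=C\delta.$$

By symmetry, $\operatorname{dis}(x-x',w-w')\le C\delta$.

Fix a value $(U_4,G_4)=(u_0,w_0)$, with $u_0\le1$, at which the conditional value of dis is at most $C\delta$. Condition the other three pairs on $U_i\ge u_0$, and apply Lemma A.2 to $((U_i-u_0)/(2-u_0),\,G_i-w_0)$. □

## B Proofs

### B.1 Proof of Theorem 3.2

*Step 1: normalize the kernel.* Averaging over permutations, we may assume that $s$ is symmetric in the pairs $(z_j,y_j)$. Write $s[\mu_1,\dots,\mu_n]$ for its integral against a product of finitely supported signed measures on $\mathbb R\times\{\pm1\}$. For $a>0$, put

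$$s_a(z;y)=s\big[\delta_{(z_1,y_1)}-y_1\delta_{(a,+)},\ \dots,\ \delta_{(z_n,y_n)}-y_n\delta_{(a,+)}\big].$$

Because $\mathbb EY_j=0$, the kernel $s_a$ defines the same metric as $s$. Also $|s_a|\le2^n\sup|s|$.

We will show that, for tie-free $z$ and $a>n\|z\|_\infty$, the value $s_a(z;y)$ depends only on $\Pi(z)$ and $y$. Call it $s^\circ(\Pi(z);y)$. Dominated convergence as $a\to\infty$ then proves the theorem.

Fix a tie-free pattern. It specifies which coordinates are equal. The vectors with this pattern are therefore $z=(x_{i_1},\dots,x_{i_n})$, where the indices are fixed and $x$ ranges over an open convex cone $\mathcal C\subset\mathbb R^k$. Put $m=k+2$ and

$$\Omega=\{v=(x,a,b)\in\mathbb R^m:\ x\in\mathcal C,\ a>n\|x\|_\infty,\ b<0\}.$$

This set is open and convex. We regard $v$ as a score on an alphabet of $m$ letters.

*Step 2: express propriety through polynomials.* Define the linear spaces

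$$H=\Big\{(p,q)\in\mathbb R^{2m}:\sum p_i=\sum q_i\Big\},\qquad H_v=\{(p,q)\in H:q_i=e^{v_i}p_i\text{ for all }i\}.$$

For $\theta=(p,q)\in H$, put $\mu=\sum_i(q_i\delta_{(v_i,+)}+p_i\delta_{(v_i,-)})$ and $F_v(\theta)=s[\mu,\dots,\mu]$. Then $F_v$ lies in the finite-dimensional space $\mathcal P$ of homogeneous polynomials of degree $n$ on $H$. Fix a norm on $\mathcal P$. The family $(F_v)$ is bounded.

For $t>0$, a strictly positive point $\theta\in H_{tv}$ is, after normalization, an experiment with LLR $tv$. Such points form a nonempty open subset of $H_{tv}$, since $a>0>b$. Scale invariance and propriety give

$$F_v(\theta)\ge F_{v'}(\theta)\qquad\text{for every }v'.\tag{6}$$

Let $\mathcal N_v\subset\mathcal P$ consist of the polynomials that vanish on $H_{tv}$ for all $t>0$. By finite dimensionality, $\mathcal N_v$ is the common kernel of evaluations at finitely many positive points $\theta_j\in H_{t_jv}$.

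For $v'$ near $v$, there are positive points $\theta'_j\in H_{t_jv'}$ within $O(|v-v'|)$ of $\theta_j$: keep $p_1,\dots,p_{m-1}$ and solve for the other coordinates. By Eq. (6), $F_v-F_{v'}$ is nonnegative at $\theta_j$ and nonpositive at $\theta'_j$. Its value at $\theta_j$ is therefore $O(|v-v'|\,\|F_v-F_{v'}\|)$. It follows that

$$\operatorname{dist}(F_v-F_{v'},\mathcal N_v)\le C_v\,|v-v'|\,\|F_v-F_{v'}\|.\tag{7}$$

*Step 3: generic scores give finitely many polynomials.* Call $v$ *generic* if the numbers $j\cdot v$ are distinct as $j$ ranges over multi-indices of degree at most $2n$. This excludes finitely many hyperplanes. Define a polynomial map $(r,w)\mapsto(p,q)\in H$ by

$$p_i=(r_m-1)w_i\quad(i<m),\qquad p_m=-\sum_{i<m}(r_i-1)w_i,\qquad q_i=r_ip_i.$$

Its image contains every positive point of $H$ with $p_m\ne q_m$.

For $F\in\mathcal N_v$, the composition of $F$ with this map has degree at most $2n$ in $r$. It vanishes whenever $r_i=e^{tv_i}$ for all $i$, with $t>0$. If $v$ is generic, linear independence of distinct exponentials makes the composition identically zero. Hence $F=0$.

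Thus $\mathcal N_v=\{0\}$ for generic $v$, and Eq. (7) forces $F_{v'}=F_v$ for all nearby $v'$. The generic points of $\Omega$ form finitely many open convex cells. So $F_v$ takes finitely many values on them.

*Step 4: the normalized kernel is continuous on $\Omega$.* Let $e_{i,+}$ and $e_{i,-}$ be the coordinate vectors of $q_i$ and $p_i$. The vectors

$$\xi_{i,y}=e_{i,y}-y\,e_{k+1,+}\quad(i\le k),\qquad\zeta=e_{k+1,+}+e_{k+1,-}$$

belong to $H$. Let $\widetilde F$ be the symmetric multilinear form of $F\in\mathcal P$, and define

$$\Phi_y(F)=\widetilde F(\xi_{i_1,y_1},\dots,\xi_{i_n,y_n}).$$

Then $\Phi_y(F_v)=s_a(z;y)$. We claim that $\Phi_y$ vanishes on $\mathcal N_v$ for every $v\in\Omega$.

A coordinate check shows that $H_{tv}$ contains

$$\vartheta_i(t)=e^{tx_i/2}\xi_{i,+}+e^{-tx_i/2}\xi_{i,-}-\frac{2\sinh(tx_i/2)}{e^{ta}-1}\,\zeta.$$

For $F\in\mathcal N_v$, we therefore have, as $t\to\infty$,

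$$0=\widetilde F(\vartheta_{i_1}(t),\dots,\vartheta_{i_n}(t))=\sum_y e^{t\,y\cdot z/2}\,\Phi_y(F)+O\big(e^{t(n\|x\|_\infty/2-a)}\big).$$

Since $a>n\|x\|_\infty$, the remainder is of smaller order than every exponential in the sum. The coefficients belonging to each exponent must therefore sum to zero.

If $y\cdot z=y'\cdot z$, apply tie-freeness to $(y-y')/2$. It shows that $y'$ permutes $y$ within groups of equal coordinates, so $\Phi_{y'}=\Phi_y$. This proves the claim.

By Eq. (7) and boundedness of $(F_v)$, the map $v\mapsto\Phi_y(F_v)$ is continuous on $\Omega$. By Step 3 it takes finitely many values on a dense subset. Since $\Omega$ is connected, it is constant. □

### B.2 Proof of Corollary 3.3

An odd strictly increasing map preserves the signs of $z_1$, $z_2$ and $z_1\pm z_2$. It also preserves the absence of atoms. Part 1 now follows from Theorem 3.2.

For part 2, take the two-letter experiment with LLR values $(1+1/n,-1)$, and let $g=(1+2/n,-1)$. No ratio $l/j$ of positive integers with $j+l\le n$ lies in $(1,1+2/n]$. So $g$ and $\lambda$ are tie-free and always give the same pattern, whence $M(g)=M(\lambda)$. Both letters have $Q$-probability bounded below uniformly in $n$, so $\mathrm{SINE}(g)\ge c/n$.

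Conversely, suppose $g$ maximizes $A_n$ on a finite alphabet, with null letters removed. By Eq. (1), $g$ preserves the sign of every nonzero signed sum of $n$ LLR values. Adding cancelling pairs extends this to shorter sums of the same parity.

Let $x_*$ maximize $|\lambda|$. Using $n$ copies of $x_*$ shows that $\alpha=\lambda(x_*)/g(x_*)>0$. Put $k=\lfloor n/2\rfloor-1$, and for a letter $x$ put $t=\lambda(x)/\lambda(x_*)$ and $t'=g(x)/g(x_*)$. Choose an integer $j\equiv n-k\pmod2$ with $kt<j\le kt+2$. Then $k+|j|\le n$, so the sign of $k\lambda(x)-j\lambda(x_*)$ is preserved and $kt'<j$. The same argument from below gives $|t-t'|\le2/k$, which is the claimed bound. □

### B.3 Proof of Theorem 3.5

*Upper bounds.* Fix $\alpha>0$ and put $e_i=\alpha g_i-\lambda_i$. Then

$$\mathbf 1\{\operatorname{sgn}S_g\ne\operatorname{sgn}S_\lambda\}\le\sum_{i=1}^3\mathbf 1\{|S_\lambda|\le3|e_i|\}.\tag{8}$$

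In parts 2 and 3, $S_\lambda$ has bounded density given any two of the labeled observations. Since $|\tanh(x/2)|\le\min\{1,|x|\}$, Eqs. (1) and (8) give $\Delta_3(g)\le C\|e_1\|_*^2$. Take the infimum over $\alpha$.

*Reduction to Lemma A.2.* Put $U_i=|\lambda_i|$ and $G_i=g_i\operatorname{sgn}\lambda_i$. Given the observations, the label vector $(\operatorname{sgn}\lambda_1,\operatorname{sgn}\lambda_2,-\operatorname{sgn}\lambda_3)$ has probability at least $e^{-U_3}/8$. Keep only this vector in Eq. (1). With $V=U_1+U_2-U_3$ and $W=G_1+G_2-G_3$, we obtain

$$\Delta_3(g)\ge\tfrac1{16}\,\mathbb E\big[e^{-U_3}\tanh(|V|/2);\ V\text{ and }W\text{ disagree}\big].\tag{9}$$

*Part 1.* If $\Delta_3(g)=0$, disagreement has probability zero. This remains true after making the $U_i$ uniform on $[0,L']$, for any finite $L'\le L$. Lemma A.2 gives $\alpha g=\lambda$ on $\{|\lambda|\le L'\}$. These sets are nested, so $\alpha$ does not depend on $L'$.

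*Part 2.* The density of $U_i$ is bounded above and below on $[0,L]$. Reweight it to be uniform. Equation (9) gives $\operatorname{dis}(V,W)\le C\Delta_3(g)$. Apply Lemma A.2 to $(U_i/L,G_i)$ and undo the reweighting.

*Part 3.* Write $\Delta=\Delta_3(g)$, and let $\alpha$ be given by Lemma A.2 on the range $[0,3/2]$. Let $r(t)$ be $\|\alpha G_1-U_1\|_*^2$ when $U_1$ is made uniform on $[t,t+1]$. Then $r(t)\le C\Delta$ for $0\le t\le1/2$.

The density of $U_1$ at $u$ is $\exp\{-u^2/(2v)+O(1+u)\}$. For $t\ge1/2$, put $t'=t/2-1/4$. Restrict Eq. (9) to $U_1,U_2\in[t',t'+1]$ and $U_3\in[t,t+1]$. Lemma A.1 yields

$$r(t)\le C\,r(t')+\Delta\exp\{3t^2/(4v)+C(1+t)\}.$$

After $O(\log(2+t))$ iterations, $r(t)\le\Delta\exp\{3t^2/(4v)+C(1+t)\}$. Also $r\le1$, so $r\le r^\theta$ for $0<\theta<2/3$. Therefore

$$d(g)^2\le\sum_{k\ge0}e^{-k^2/(2v)+C(1+k)}\,r(k)^\theta\le C_\theta\Delta^\theta.$$

Taking $\theta=2/(3+\varepsilon)$ proves the lower bound.

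For sharpness, let $g=\lambda+\mathbf 1_E$, where $E=\{R\le\lambda\le R+1\}$ and $R\to\infty$. If $|\alpha-1|\le1/(2R+4)$, then $|\alpha g-\lambda|\ge1/2$ on $E$. For other $\alpha$, the set $\{|\lambda|\le1\}$ contributes at least $c/R^2$ to $\|\alpha g-\lambda\|_*^2$. Hence $d(g)^2\asymp Q(E)=e^{-R^2/(2v)+O(R)}$.

A sign error requires $|S_\lambda|\le3$ and some $|\lambda_i|\ge R$. The other two terms of $S_\lambda$ must then sum to at least $R-3$ in absolute value. So $\Delta_3(g)\le e^{-3R^2/(4v)+O(R)}=d(g)^{3+o(1)}$. □

### B.4 Proof of Theorem 3.6

We use the Bernstein inequality of Arcones (1995). Let $f$ be a symmetric function of three i.i.d. variables $\xi_1,\xi_2,\xi_3$, with $|f|\le1$, and put $\varsigma^2=\operatorname{Var}\mathbb E[f\mid\xi_1]$. Its U-statistic $\mathsf U_N$ on $N$ samples satisfies, with $c$ absolute,

$$\mathbb P(|\mathsf U_N-\mathbb Ef|\ge t)\le4\exp\{-cNt^2/(\varsigma^2+t)\}.$$

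Take $f=(\operatorname{sgn}S_\lambda-\operatorname{sgn}S_g)/2$, which has mean $\Delta_3(g)$. Equation (8) and the conditional density bound give

$$\mathbb E\big[|f|\,\big|\,X_1,Y_1\big]\le C\min\{1,|e_1|\}+C\|e_1\|_*.$$

Thus $\varsigma^2\le Cd(g)^2\le C\Delta_3(g)$, by Eq. (2). Put $r=\log(4|\mathcal G|/\eta)/N$. With probability at least $1-\eta$, every $g\in\mathcal G$ satisfies

$$|\widehat A_3(\lambda)-\widehat A_3(g)-\Delta_3(g)|\le C\sqrt{r\Delta_3(g)}+Cr\le\tfrac12\Delta_3(g)+Cr.$$

On this event $\Delta_3(\widehat g)\le3\min_{\mathcal G}\Delta_3+Cr$. Apply Eq. (2) to both sides. □

### B.5 Proof of Theorem 3.7

Let $(W_t,\tau)$ be the CUSUM statistic and stopping time for $(\lambda,h)$, and let $(\widehat W_t,\widehat\tau)$ be those for $(g,h')$. Expectations are under $P_0$ unless marked otherwise. Put $\Delta=\mathbb E\tau-\mathbb E\widehat\tau$.

**The optimality argument with its remainder.** We first need

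$$\mathbb E\big[|W_{\tau\wedge\widehat\tau}-h|;\ \widehat\tau\ne\tau\big]\le e^h\Delta.\tag{10}$$

This follows by keeping a remainder in the argument of Moustakides (1986), which we include for completeness.

Put $D=\mathbb E_{P_1}\tau$, $\pi_0=1$ and $\pi_t=(1-e^{W_{t-1}+\lambda_t})^+$. Then $e^{W_t}=\sum_{j\le t}\pi_je^{\lambda_{j+1}+\dots+\lambda_t}$. Let $\sigma$ be $\tau$, or $\widehat\tau\wedge T$ for an integer $T$. If the law changes to $P_1$ after time $j$, the conditional mean of $(\sigma-j)^+$ is at most $D\mathbf 1\{\sigma>j\}$, because a CUSUM stops latest when started from zero. Changing measure gives

$$\mathbb E\sum_{t<\sigma}e^{W_t}\le D\,\mathbb E\sum_{j<\sigma}\pi_j\le D\,\mathbb E\sum_{j\le\sigma}\pi_j.$$

Both steps are equalities for $\sigma=\tau$, since $\pi_j>0$ implies $W_j=0$. Put $\varphi(w)=e^w-D\,\mathbb E(1-e^{w+\lambda})^+$. Then $\mathbb E\sum_{t<\sigma}\varphi(W_t)\le D$, with equality for $\tau$.

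Let $\overline W^w_t$ start at $w\ge0$ and update by $x\mapsto\min\{h,(x+\lambda_t)^+\}$. Copies driven by the same increments stay ordered, and they merge within a time that has a geometric tail. We may therefore define

$$R(w)=\sum_{t\ge0}\mathbb E\big[\varphi(\overline W^w_t)-\varphi(\overline W^h_t)\big],\qquad\gamma=\lim_t\mathbb E\varphi(\overline W_t^h)\le e^h.$$

Since $\varphi$ has slope at least one, $R(w)$ has the sign of $w-h$ and $|R(w)|\ge|w-h|$. Writing $R^\pm$ for the positive and negative parts, we also have $\varphi(w)-\gamma=R(w)+\mathbb ER^-((w+\lambda)^+)$. Summing gives

$$\mathbb E\sum_{t<\sigma}(\varphi(W_t)-\gamma)=\mathbb E\Big[\sum_{t<\sigma}R^+(W_t)+R^-(W_\sigma)\Big]-R^-(0).$$

For $\sigma=\tau$ the bracket vanishes, so $\gamma\,\mathbb E\tau=D+R^-(0)>0$. For $\sigma=\widehat\tau\wedge T$, its mean is consequently at most $\gamma(\mathbb E\tau-\mathbb E\sigma)$. The bracket is at least $|W_{\tau\wedge\widehat\tau}-h|$ when $\widehat\tau\ne\tau$ and $\tau\wedge\widehat\tau<T$. Letting $T\to\infty$ proves Eq. (10).

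**From stopping times to scores.** Fix $u>0$ with $6u\le L_+$ and $400u\le h-L$ throughout the given range of $h$. Put

$$I=[4u,6u],\qquad J=[5u,6u],\qquad B_k=\Big\{\max_{j\le k}W_j\le h-u\Big\}.$$

Call an event *rare* if its probability is at most $C\Delta$. Write $Z\approx Z'$ on $F$ if $\|(Z-Z')\mathbf 1_F\|_*^2\le C\Delta$. All path lengths below are bounded by a constant. Since $d\le1$, we may assume that $\Delta$ is small.

*Step 1: the score is positive on $I$.* By Eq. (10), $B_k\cap\{\widehat\tau\le k\}$ is rare. For some $k$, the event $B_k\cap\{W_k\ge h-2u\}$ has probability at least $c$. If the next observation has $\lambda\in I$ and $g\le0$, then $\tau=k+1\ne\widehat\tau$, and the integrand in Eq. (10) is at least $u$. Hence $\{\lambda\in I,\ g\le0\}$ is rare.

*Step 2: the score is affine on $J$.* Let $F_k=B_k\cap\{8u\le h-W_k\le12u\}$. Suppose $F_k$ occurs and $\lambda_{k+1},\lambda_{k+2}\in I$. Off a rare event, neither rule has stopped by time $k+1$, and $\widehat W_{k+2}=\widehat W_k+g_{k+1}+g_{k+2}$. If

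$$(W_k-h)+\lambda_{k+1}+\lambda_{k+2}\quad\text{and}\quad(\widehat W_k-h')+g_{k+1}+g_{k+2}\tag{11}$$

then disagree, exactly one rule stops at time $k+2$. By Eq. (10), the pair (11) has dis at most $C\Delta$, conditionally on any subevent of $F_k\cap\{\lambda_{k+1},\lambda_{k+2}\in I\}$ with probability at least $c$.

For a sufficiently large fixed $k$, paths with positive increments show that $h-W_k$ has density at least $c$ on $[8u,12u]$, given $F_k$. Lemma A.3 applies after reweighting, translation and rescaling. Multiply $g$ and $h'$ by the resulting positive factor, which changes neither $\widehat\tau$ nor $d(g)$. For some $\kappa$, we obtain

$$g\approx\lambda+\kappa\quad\text{on }\{\lambda\in J\}.\tag{12}$$

*Step 3: the two statistics agree in a window.* Let $F'_k=B_k\cap\{|h-W_k-11u|\le3u/4\}$, a subset of $F_k$. Apply Lemma A.1 to the pair (11), with the last two increments in $J$ and $G_i=g_{k+i}-\kappa$. Put $\theta=h'-h-2\kappa$. Whenever $\mathbb P(F'_k)\ge c$, this gives

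$$\widehat W_k\approx W_k+\theta\quad\text{on }F'_k.\tag{13}$$

A *run to $y$* is a block of increments in $J$ whose sum is within $u/4$ of $y$. For $100u\le y\le h$, two consecutive integers $j$ satisfy $y/j\in[5.1u,5.9u]$. Runs of either length have probability at least $c$.

An initial run to $h-11u$ of length $j$ lies in $F'_j$. Step 1 and Eq. (12) give $\widehat W_j\approx W_j+j\kappa$ on it. Comparing with Eq. (13) shows that $|j\kappa-\theta|\le C\sqrt\Delta$ for two consecutive $j$. Hence $|\kappa|+|\theta|\le C\sqrt\Delta$, and we may drop both constants from Eqs. (12) and (13).

*Step 4: reach every LLR value.* Cover $[-L_-,L_+]$ by finitely many subintervals $K$ of length at most $u/4$. Fix one, choose $t_0\in K$, and put $y=101u+\max\{0,-t_0\}$. Consider paths made of three consecutive blocks:

1. a run to $y$, of length $j$;
2. one observation with $\lambda\in K$;
3. a run to $h-11u-y-t_0$.

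The blocks are independent, and we choose the run lengths so that each run has probability at least $c$. Such a path, of total length $k$, lies in $F'_k$ and has $W_j+\lambda_{j+1}\ge u$. Apply Step 1 and Eq. (12) to the two runs, and Eq. (13) to the endpoint. On these paths,

$$(W_j+g_{j+1})^+\approx W_j+\lambda_{j+1}.$$

The two sides differ by at least $\min\{u,|g_{j+1}-\lambda_{j+1}|\}$. By independence, $g\approx\lambda$ on $\{\lambda\in K\}$. Sum over $K$ and use $dQ/dP_0\le e^L$ to obtain $d(g)^2\le C\Delta$. This proves part 1.

**The area.** The function $h\mapsto\mathrm{ADD}_1(h;\lambda)$ is nondecreasing and unbounded. It is continuous by dominated convergence, because $W_t$ has no positive atoms. So every $x\in[x_0,X^*]$ equals $\mathrm{ADD}_1(h;\lambda)$ for some $h$ in one compact subset of $(L,\infty)$.

Part 1 gives $y_g^\star(x)\le y_\lambda^\star(x)-c\,d(g)^2$. Taking $c\le1$ also covers the case in which $g$ has no feasible threshold. Neither envelope exceeds $Y^*$, so integration proves part 2. □

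## C Supplementary Discussion

### C.1 Scope

The results concern two classes, conditionally independent observations, and scores of one observation at a time. The constants are not optimized. Equation (2) compares errors up to constant factors, so it does not order nearly tied checkpoints. For NITA we prove only the direction that bounds estimation error.

Theorem 3.2 concerns expectations of bounded statistics of a fixed number of observations. It does not cover population criteria that first fit a scale, such as cross-entropy after temperature scaling (Berta et al., 2025), which also identifies the ray. It does imply that no such criterion, if it identifies the ray on finite alphabets, can be written as an expectation of this kind.

### C.2 Relation to earlier work

**Learned sequential tests.** The projective target, SINE and NITA are due to Anonymous (2027). Their ordering is exact, but it is asymptotic and confined to one noise family. Theorem 3.7 gives a bound for all scores on a fixed box. Cooper & Meyn (2026) analyze general mismatched CUSUM scores, including dependent data, in a large-threshold regime. The derivation of Eq. (10) is the optimality argument of Moustakides (1986). Our addition there is the passage from stopping times to the score.

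**Elicitation.** Comparing the propriety inequalities at two nearby distributions is a classical device (Savage, 1971). Casalaina-Martin et al. (2017) introduced multi-observation losses and used their polynomial structure for lower bounds. Byrne (2016) starts from rank-sum metrics and determines when they are proper. Theorem 3.2 goes in the other direction, deriving a comparison-based form from propriety and scale invariance. Obtaining fast rates from the small projection variance of a U-statistic is an idea of Clémençon et al. (2008).

**Linearity from comparisons.** That exact comparisons of sums determine a measurement up to scale goes back to Hölder (1901). Signs likewise identify a linear index up to scale in maximum-score estimation (Manski, 1985). Theorem 3.5(1) is an almost-everywhere form of this principle.

The quantitative statement in Lemma A.2 is related to linearity testing (Blum et al., 1993; Arora et al., 2023), where the tester reads numerical function values. It is also related to ordinal embedding (Arias-Castro, 2017; Ellenberg & Jain, 2019), where error bounds follow from correct comparisons on a finite set. Lemma A.2 reads only signs, allows arbitrarily placed errors, and gives a mean-square bound of optimal order.
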